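# On Separating Proof Systems for #QBF with Two Clauses

Claude

*Autonomous unpublished manuscript*

## Abstract

The #QBF problem asks how many winning strategies the existential player has in a quantified Boolean formula (QBF). Chede, Chew, Krishan and Shukla [5] introduced the #QBF proof system Q-MICE and proved it sound and complete. They also separated it exponentially from a naive system, which lists all winning strategies, and from ∀Exp+MICE, which writes out the full universal expansion.

We give a simpler proof of both separations, using one QBF with two clauses and $2n+1$ variables. It requires size $2^n$ in the naive and expansion-based systems. In Q-MICE, with side proofs in Frege and Frege+∀red as in [5], it has a proof of two lines and $O(n^2)$ symbols. We also shorten the soundness proof of Q-MICE, treating its three composition rules by a single argument.

## 1 Introduction

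There are two direct ways to certify the number of winning strategies of a QBF. One can list the strategies, or one can expand the universal quantifiers [8] and pass the resulting CNF to a #SAT proof system such as MICE [7, 3]. Chede, Chew, Krishan and Shukla [5] formalised both and proposed a third system, Q-MICE, which reasons about partial strategies. They proved that Q-MICE is sound and complete [5, Theorem 16] and exponentially separated from the other two [5, Theorem 17].

Their separation draws on two families. The quantified XOR-PAIRS formulas have two-line Q-MICE proofs and large expansions, but only one winning strategy. To cover the naive system as well, they construct an indexed affine family with $O(n^2)$ clauses. Its Q-MICE proof has $2n$ axioms, $3n$ compositions and $n-1$ joins, and every composition carries a refutation of an auxiliary QBF.

The main contribution of this paper is a proof of the same separation (Theorem 9) from the family

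$$\exists x_1\dots x_n\ \forall u_1\dots u_n\ \exists y\,.\ (y)\wedge(y\vee x_1\vee\dots\vee x_n\vee u_1\vee\dots\vee u_n).$$

The observation behind it is that the two sources of hardness need not interact. The $x_i$ create $2^n$ strategies, and the $u_i$ create $2^n$ copies of $y$. Since the $x_i$ are outermost, a single Q-MICE axiom counts them with a number of $O(n)$ digits. One more line certifies that $y$ must be $1$. No indexing, parity reasoning or join is needed.

Section 3 defines the systems and reproves soundness and completeness (Theorem 8), by counting sets of truth tables instead of tracing values through assignment trees. Section 4 proves the separation and uses only the definitions.

**Related work:** All three systems are those of [5]. So are the observations that many strategies are costly to list and many universal variables are costly to expand. The closest earlier argument is the XOR-PAIRS proof [5, Section 4.1], from which we take the pattern of one axiom followed by one composition. Our auxiliary refutation uses the known variable-by-variable method for the equality formulas of Beyersdorff, Blinkhorn and Hinde (see [1, Proposition 6.7]), and we give it in full. Viewing a strategy as a list of table entries is the idea behind expansion [8], [5, Proposition 3]. Counting strategies by sums and products also underlies the solver d4-QBF [4].

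## 2 Preliminaries

A QBF $\Phi=Q.F$ consists of a prefix $Q$ of alternating quantifier blocks and a CNF matrix $F$. We write $E$ and $U$ for its sets of existential and universal variables. A variable is *left* of another if it lies in an earlier block. For $x\in E$, let $L(x)$ be the set of universal variables left of $x$.

A **strategy** $S$ gives each $x\in E$ a Skolem function $S_x:\{0,1\}^{L(x)}\to\{0,1\}$, which we identify with its truth table. It is **winning** if every assignment to $U$, together with the responses of $S$, satisfies $F$. A #QBF proof system is a proof system in the sense of Cook and Reckhow [6] for the pairs $(\Phi,k)$ such that $\Phi$ has exactly $k$ winning strategies.

Following [5], one system is **exponentially separated** from another if some family has polynomial-size proofs in the first and requires exponential size in the second. Size is the number of symbols. Writing variable names in binary would cost a logarithmic factor.

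As in [5], tautologies are proved in a Frege system, and auxiliary QBFs, whose matrices need not be clausal, are refuted in **Frege+∀red**. Such a refutation derives $0$ from the conjuncts of the matrix by Frege inferences and the rule

$$\frac{G}{G[u/b]}\quad(\forall\text{red}),$$

where $u$ is universal, $b\in\{0,1\}$, and no variable of $G$ is right of $u$. A QBF has a refutation if and only if it is false [2].

Any fixed valid propositional inference has a fixed Frege derivation. Substituting into that derivation shows that every instance of the inference has a derivation of size linear in the instance.

## 3 Proof Systems for #QBF

A proof in the **naive system** lists all winning strategies of $\Phi$. It adds certificates that they are winning, that they are pairwise different, and that none is missing.

### 3.1 The Expansion-based System: ∀Exp+MICE

For an assignment $\alpha$ to $U$, obtain $F^\alpha$ from $F$ by replacing each $u\in U$ with $\alpha(u)$ and each $x\in E$ with the annotated variable $x^{\alpha|_{L(x)}}$. The **expansion** of $\Phi$ is the CNF $\bigwedge_\alpha F^\alpha$, taken over all $\alpha$.

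For a #SAT proof system $\mathcal P$, a proof in **∀Exp+$\mathcal P$** writes out the expansion and then certifies its model count in $\mathcal P$. Taking MICE for $\mathcal P$ gives ∀Exp+MICE. The rules of $\mathcal P$ will play no role.

### 3.2 The Line-based System: Q-MICE

Let $\rho$ be a partial assignment to $U$. The QBF $\Phi|_\rho=Q'.F'$ arises from $\Phi$ by making the variables of $\rho$ existential and adding unit clauses that force their values. Its universal variables form the set $U'=U\setminus\mathit{vars}(\rho)$.

A **partial strategy** $A$ specifies a Skolem function $A_x$ for each $x$ in a set $\mathit{vars}(A)\subseteq E$. We write these functions as formulas. Circuits, with the usual variables for their gates, serve equally well.

The lines of Q-MICE are **claims** $(\Phi|_\rho,A,c)$, with $c$ written in decimal. Let $W(\rho,A)$ be the set of winning strategies $S$ of $\Phi|_\rho$ such that $S_x=A_x|_\rho$ for all $x\in\mathit{vars}(A)$. The claim is **valid** if $c=|W(\rho,A)|$. As the variables of $\rho$ are forced, a member of $W(\rho,A)$ is given by one truth table over $L(x)\cap U'$ for each $x\in E$.

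We now state the rules of [5], each followed by its soundness proof.

**Definition 1 (Axiom rule).** Given a proof that $F$ becomes a tautology when $A$ and then $\rho$ are substituted, derive $(\Phi|_\rho,A,c)$. Here $c$ is the final value of a counter that starts at $1$ and passes through $Q$ from right to left. The counter is doubled at each variable of $E\setminus\mathit{vars}(A)$ and squared at each variable of $U'$.

**Lemma 2.** *The Axiom rule derives only valid claims.*

*Proof.* Every way of filling in the tables that $A$ leaves open is winning. Hence

$$|W(\rho,A)|=\prod_{x\in E\setminus \mathit{vars}(A)}2^{2^{|L(x)\cap U'|}}.$$

This equals $c$, since the factor $2$ introduced at $x$ is squared once for each variable of $L(x)\cap U'$. ∎

**Definition 3 (Composition rules).** From the claims $(\Phi|_\rho,A_i,c_i)$ for $i=1,\dots,m$, derive $(\Phi|_\rho,A,\sum_i c_i)$, subject to the following conditions.

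- **(C-1)** All $A_i$ have the same domain $X$ and contain $A$ syntactically.
- **(C-2)** For each $i\ne j$, an assignment to $U'$ is supplied on which $A_i|_\rho$ and $A_j|_\rho$ disagree.
- **(C-3)** A refutation is supplied of the *absence of models statement*

$$\Psi=\exists\vec a_1\dots\vec a_m\ Q'.\ F'\wedge\bigwedge_{x\in \mathit{vars}(A)}(x\leftrightarrow A_x)\wedge\bigwedge_{i=1}^m\Big(\Big(\bigwedge_{u\in U'}(u\leftrightarrow a_{i,u})\Big)\to\bigvee_{x\in X\setminus \mathit{vars}(A)}\big(x\not\leftrightarrow A_{i,x}|_\rho(\vec a_i)\big)\Big).$$

The inference is permitted in three cases.

- *Composition-a:* $X=E$ and all $c_i=1$.
- *Composition-b:* $m=1$.
- *Composition-c:* every variable left of the innermost variable of $X\setminus\mathit{vars}(A)$ lies in $X\cup\mathit{vars}(\rho)$.

**Lemma 4.** *Every inference satisfying (C-1)–(C-3) preserves validity.*

*Proof.* The sets $W(\rho,A_i)$ lie in $W(\rho,A)$ by (C-1) and are disjoint by (C-2). Suppose some $S\in W(\rho,A)$ belongs to none of them. Then for each $i$ there is an assignment $\alpha_i$ to $U'$ on which $S$ differs from $A_i|_\rho$ at a variable of $X\setminus\mathit{vars}(A)$. Playing $\vec a_i=\alpha_i$ for all $i$ and then following $S$ wins $\Psi$, contrary to (C-3). So the sets partition $W(\rho,A)$, and their sizes add up to $|W(\rho,A)|$. ∎

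**Definition 5 (Join rule).** Let $v\in U'$ be such that every variable left of $v$ in $Q$ lies in $\mathit{vars}(A)\cup\mathit{vars}(\rho)$. Put $\rho_b=\rho\cup\{v=b\}$. From $(\Phi|_{\rho_0},A,c_0)$ and $(\Phi|_{\rho_1},A,c_1)$, derive $(\Phi|_\rho,A,c_0c_1)$.

**Lemma 6.** *The Join rule preserves validity.*

*Proof.* The table of an existential variable right of $v$ consists of two independent halves, one for each value of $v$. The table of an existential variable left of $v$ is prescribed by $A$ and does not involve $v$. Thus every pair in $W(\rho_0,A)\times W(\rho_1,A)$ is the pair of restrictions of exactly one strategy. A strategy is winning and agrees with $A$ if and only if both restrictions have these properties. Hence restriction is a bijection from $W(\rho,A)$ to this product. ∎

**Definition 7 (Q-MICE).** A Q-MICE proof that $\Phi$ has $k$ winning strategies is a sequence of claims, each derived by one of these rules from earlier claims, that ends in $(\Phi,\emptyset,k)$. Its size includes all witnesses, tautology proofs and refutations.

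**Theorem 8** ([5, Theorem 16])**.** *Q-MICE is sound, complete and verifiable in polynomial time.*

*Proof.* Soundness follows from Lemmas 2, 4 and 6.

For completeness we argue as in [5]. Take one axiom for each winning strategy and apply Composition-a with $\rho=A=\emptyset$. A winning strategy of $\Psi$ would yield a winning strategy of $\Phi$ different from all those listed. So $\Psi$ is false and has a refutation.

The counter of Definition 1 never decreases, so a verifier can reject as soon as it exceeds the claimed $c$. The remaining tasks are syntactic checks, decimal arithmetic, evaluating functions on witnesses and checking side proofs. All take polynomial time. ∎

## 4 Upper Bound and Separation

For $n\ge1$, let $C_n=x_1\vee\dots\vee x_n\vee u_1\vee\dots\vee u_n$ and

$$\Phi_n=\exists x_1\dots x_n\ \forall u_1\dots u_n\ \exists y\,.\ (y)\wedge(y\vee C_n).$$

The matrix is equivalent to $y$. The second clause only ensures that every quantified variable occurs in it.

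**Theorem 9.** *The QBF $\Phi_n$ has a two-line Q-MICE proof of size $O(n^2)$, including its Frege and Frege+∀red side proofs. It requires size at least $2^n$ in the naive system, and in ∀Exp+$\mathcal P$ for every #SAT proof system $\mathcal P$. In particular, Q-MICE is exponentially separated from both the naive system and ∀Exp+MICE.*

*Proof.* **Lower bounds.** A strategy wins exactly when $S_y$ is the constant $1$, whichever constants it chooses for $x_1,\dots,x_n$. A naive proof therefore lists $2^n$ strategies. A proof in ∀Exp+$\mathcal P$ contains the $2^n$ distinct unit clauses $(y^\alpha)$, for $\alpha\in\{0,1\}^n$.

**Upper bound.** The Q-MICE proof is

$$\begin{aligned}L_1&=(\Phi_n,\ \{y=1\},\ 2^n)&&\text{(Axiom)},\\ L_2&=(\Phi_n,\ \emptyset,\ 2^n)&&\text{(Composition-b on }L_1).\end{aligned}$$

For $L_1$, the required tautology is $1\wedge(1\vee C_n)$. The counter is unchanged at $y$, stays at $1$ through the $n$ squarings, and is then doubled $n$ times.

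For $L_2$, put $M_k=\bigwedge_{i\le k}(u_i\leftrightarrow a_i)$, with $M_0=1$. The absence of models statement is

$$\exists\vec a\ \exists\vec x\ \forall\vec u\ \exists y\,.\ (y)\wedge(y\vee C_n)\wedge\big(M_n\to(y\not\leftrightarrow1)\big).$$

Its first and last conjuncts give $\neg M_n$. For $k=n,\dots,1$, the line $\neg M_k$ contains no variable right of $u_k$. Applying ∀red to $u_k$ with each constant gives

$$\neg\big(M_{k-1}\wedge(0\leftrightarrow a_k)\big)\qquad\text{and}\qquad\neg\big(M_{k-1}\wedge(1\leftrightarrow a_k)\big),$$

and these two lines give $\neg M_{k-1}$. We end with $\neg M_0$, which yields $0$.

Altogether the side proofs have $O(n)$ steps on formulas of size $O(n)$. Each step is a ∀red step or an instance of one of a fixed number of valid propositional inferences. The two claims have size $O(n)$, as $2^n$ has $O(n)$ digits. The total size is $O(n^2)$. ∎

## 5 Discussion and Future Work

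Theorem 9 recovers the separation of [5] with the same rules and side systems, using only the Axiom rule and Composition-b. As $\Phi_n$ has $2n+2$ literal occurrences, both lower bounds are $2^{\Omega(N)}$ for formulas with $N$ symbols. The families in [5] need quadratically many clauses to reach $2^n$. As there, the lower bounds concern explicit enumeration and full expansion without preprocessing, and the theorem asserts no simulation.

The subsumed clause in $\Phi_n$ can be avoided. Append $\forall u_{n+1}$ to the prefix and replace $(y)$ by $(y\vee u_{n+1})$. The matrix then depends on every variable, the winning strategies are unchanged, and the expansion still contains all $2^n$ variables $y^\alpha$. The same two lines form a Q-MICE proof. The refutation now obtains $y$ by one ∀red step and then runs for $n+1$ rounds.

Lemma 4 does not use the three-way case distinction of Definition 3. The composition rules can therefore be merged into one sound rule, without the prefix condition of Composition-c. We leave open whether this rule can shorten proofs superpolynomially.
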